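# A Dimension Lower Bound for Vectorized Generalized Nearest Neighbor Decoding over Random-Rank Channels with Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vectorized generalized nearest neighbor decoding rule (Vec-GNNDR) converts each received block into a vector of dimension $r$ and an $r\times n$ scaling matrix, where $n$ is the input block length. Liu, Li, Pang, Wu and Zhang optimized this rule for Gaussian codebooks when $r\ge n$, and asked what is possible when $r<n$. We bound the answer over all codebooks and all processing and scaling functions for a Rayleigh fading channel with $n$ transmit antennas, a random number $K$ of receive antennas, and channel knowledge at the receiver. The noise has finite variance and a bounded density that dominates a power law of index $a$. The capacity pre-log is $\mathbb E[K]$, and $r=n$ attains it. We prove that the best pre-log in dimension $r$ lies between $d_{\rm out}-1$ and $d_{\rm out}+\sqrt{8ar(n+1)}$, where $d_{\rm out}=\max_k k\Pr[K\ge k]$. For $K$ uniform on $\{1,\dots,n\}$ and fixed $a$, dimension one therefore retains asymptotically half of the capacity pre-log as $n\to\infty$, and no dimension $r=o(n)$ retains a larger fraction. For Gaussian noise we prove a converse of the same form for receivers of finite precision.

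## I. Introduction

Nearest neighbor decoding achieves the capacity of the Gaussian channel [2], and its simplicity has carried it to many channels on which it is mismatched. Its rate with Gaussian codebooks is known for non-Gaussian noise [3] and for multi-antenna fading [4]. Wang and Zhang [5] allowed the receiver to process the output and scale the codeword before measuring distance, and they maximized the generalized mutual information (GMI) over both operations.

Liu et al. [1] extended this construction to channels with in-block memory. Their Vec-GNNDR compares an $r$-dimensional processed output with a linear image of the $n$-dimensional codeword block. They show that $r>n$ gives nothing beyond $r=n$, and they solve the latter case for Gaussian codebooks. Since a block metric costs $O(rn)$ operations per candidate, they propose the case $r<n$ as a way to speed up decoding and leave it open [1, Secs. II and VI].

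For Gaussian codebooks, this question resembles the search for a divergence-maximizing projection [6]. That ensemble, however, gives a misleading picture of what a small $r$ costs. On one channel below, white Gaussian codebooks have GMI pre-log $1$ at $r=1$, whereas another codebook achieves about $n/4$. A limitation of the architecture must therefore be proved for arbitrary codebooks, that is, for the mismatch capacity [7].

The closest converse results are the single-letter bounds of Kangarshahi and Guillén i Fàbregas [8] and Somekh-Baruch [9]. They concern a given metric on finite alphabets, and they require an auxiliary channel suited to that metric. We follow the genie method of [9], and construct an auxiliary channel for every metric of dimension $r$. Also related is the bottleneck problem for a relay on a Rayleigh MIMO channel [10]. There the processed output has a limited number of bits, while here a single entry may have unlimited precision. We know of no earlier converse in terms of the rank of the scaling matrix.

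Our contributions, all for the channel of Section II, are as follows.

- We show that $r=1$ achieves the pre-log $d_{\rm out}-1$. It achieves the full capacity pre-log when $K\le\sqrt{2n+1}-1$.
- For noise with a power-law lower bound of index $a$, we show that no codebook and no Vec-GNNDR of dimension $r$ exceeds the pre-log $d_{\rm out}+\sqrt{8ar(n+1)}$.
- For such noise with fixed $a$, we deduce that $r=\Omega(n)$ can be necessary to keep any fixed fraction above one half of the capacity pre-log. The largest loss factor over the laws of $K$ is $\Theta(1+\log(n/r))$.
- Without the tail condition, we prove a converse for finite-precision receivers and determine the GMI pre-log of white Gaussian codebooks.

Section II describes the model. Section III proves the two bounds and applies them. Section IV treats restricted receivers and codebooks, and Section V concludes. Standard tools are stated in Appendix A.

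*Notation.* Logarithms are natural, rates are in nats per block, and $^*$ is the conjugate transpose. Matrices carry the Frobenius norm. We write $H(\cdot)$, $h(\cdot)$ and $D(\cdot\|\cdot)$ for entropy, differential entropy and relative entropy. A cube of level $j$ is a half-open dyadic cube of side $2^{-j}$ in $\mathbb C^n=\mathbb R^{2n}$, and $Q_j(x)$ is the one containing $x$. The letter $c$ denotes positive constants that may change between occurrences. They may depend on the dimensions, on fixed numerical parameters and on the laws of $K$ and the noise, but never on the SNR, the code or the metric. Our $n$ and $r$ are $B_x$ and $B$ in [1].

## II. System Model

Let $n\ge2$, and let $K\in\{1,\dots,n\}$ have probabilities $p_k$. Given $K=k$, one block is received as
$$Y=\mathbf HX+\sigma N. \tag{1}$$
Here $\mathbf H\in\mathbb C^{k\times n}$ has independent $\mathcal{CN}(0,1)$ entries, and $N\in\mathbb C^k$ is independent of $\mathbf H$ with density $\varphi_k$. The triples $(K,\mathbf H,N)$ are independent across blocks and independent of the message. The receiver observes $O=(\mathbf H,Y)$, which determines $K$. We put $\rho=\sigma^{-2}$ and always take $\rho$ sufficiently large.

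**Assumption 1.** Each $\varphi_k$ is bounded and has a finite second moment.

**Assumption 2.** For some $a>1$ and $c_0>0$, we have $\varphi_k(w)\ge c_0(1+\|w\|^2)^{-k-a}$ for all $k$ and $w$.

*Remark 1.* Multivariate Student noise with four degrees of freedom satisfies both assumptions with $a=2$. So does a mixture of Gaussian noise with any positive fraction of this noise.

A code has $M$ equiprobable codewords $(x_1(m),\dots,x_L(m))$. The average of $\|x_l(m)\|^2$ over $l$ and $m$ is at most $n$. A Vec-GNNDR of dimension $r\in\{1,\dots,n\}$ consists of Borel functions $g(o)\in\mathbb C^r$ and $f(o)\in\mathbb C^{r\times n}$, and it decides
$$\hat m=\arg\min_m\sum_{l=1}^Lq(x_l(m),O_l),\qquad q(x,o)=\|g(o)-f(o)x\|^2. \tag{2}$$
Ties are broken uniformly at random. The pair $(g,f)$ may depend on $\rho$ and on the channel law. As usual in mismatched decoding, it stays fixed while $L\to\infty$. No moment or continuity condition is imposed on it.

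Let $C_r(\rho)$ be the supremum, over $(g,f)$, of the rates $L^{-1}\log M$ achievable under (2) with vanishing average error probability. Padding with zeros shows that $C_r$ is nondecreasing in $r$. Define
$$\underline d_r=\liminf_{\rho\to\infty}\frac{C_r(\rho)}{\log\rho},\qquad \overline d_r=\limsup_{\rho\to\infty}\frac{C_r(\rho)}{\log\rho}.$$
We compare these with
$$d_{\rm erg}=\mathbb E[K],\qquad d_{\rm out}=\max_k\,k\Pr[K\ge k].$$
The second is an outage throughput. It is the pre-log obtained by sending a fixed number of streams and discarding the blocks whose rank is too small to separate them.

Under Assumption 1, the Gaussian maximum-entropy bound and $h(N\mid K=k)\ge-\log\|\varphi_k\|_\infty$ give
$$I(X;O\mid K=k)\le k\log\rho+c\quad\text{whenever }\mathbb E\|X\|^2\le n. \tag{3}$$
Hence no decoder has pre-log above $d_{\rm erg}$.

## III. Pre-log of the Reduced-Dimension Vec-GNNDR

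### A. Achievable Pre-log

Put $n_*=\lfloor\sqrt{2n+1}\rfloor-1$.

**Proposition 1.** *Under Assumption 1,*
$$\underline d_r\ge\max\big\{d_{\rm out}-1,\ \mathbb E\min(K,r),\ \mathbb E\min(K,n_*)\big\}.$$
*In particular, the capacity pre-log is $d_{\rm erg}$, and $r=n$ attains it.*

*Proof.* We transmit quadratic functions of the data at the level of the noise, so that a quadratic metric becomes affine in the codeword. This is the linearization device of computational geometry [11].

Let $u$ be uniform on the unit ball of $\mathbb C^t$, and send $x=(u,\sigma\Phi(u))$, where $\Phi(u)\in\mathbb C^{n-t}$ has norm at most one. Then $\|x\|^2\le2\le n$. If $\mathbf H_1$ denotes the first $t$ columns of $\mathbf H$, then $Y=\mathbf H_1u+\sigma\tilde N$ with $\mathbb E\|\tilde N\|^2\le c$. We evaluate the GMI (Lemma 4) of two metrics, writing $u'$ for an independent copy of $u$.

The first is $q_1=\rho\|Y-\mathbf H_1u\|^2$, which has $\mathbb Eq_1\le c$. Since the density of $u$ is at most $ce^{-\|u\|^2}$,
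$$\mathbb E_{u'}e^{-q_1(u',O)}\le c\det(I+\rho\mathbf H_1^*\mathbf H_1)^{-1}.$$
The nonzero eigenvalues of a Wishart matrix have integrable logarithms. The GMI is therefore at least $\mathbb E\min(K,t)\log\rho-c$.

For the second, let $\mathcal E=\{\mathbf H_1^*\mathbf H_1\succeq\gamma I\}$ with $\gamma>0$. Put $q_2=\rho\|u-(\mathbf H_1^*\mathbf H_1)^{-1}\mathbf H_1^*Y\|^2$ on $\mathcal E$, and $q_2=0$ elsewhere. Then $\mathbb Eq_2\le c/\gamma$, and $\mathbb E_{u'}e^{-q_2(u',O)}\le c\rho^{-t}$ on $\mathcal E$. The pre-log is at least $t\Pr[\mathcal E]$, which tends to $t\Pr[K\ge t]$ as $\gamma\to0$.

It remains to realize these metrics in the form (2). Terms depending only on $o$ are irrelevant. For an affine metric $\operatorname{Re}(v(o)^*x)$, take $\beta=1/(2+2\|v\|)$, $f=\beta v^*$ and $g=-1/(2\beta)$. Then
$$|g-fx|^2=\frac1{4\beta^2}+\operatorname{Re}(v^*x)+\beta^2|v^*x|^2 .$$
The last term lies in $[0,1]$ on the input support. Dimension one thus realizes any affine metric with a GMI loss of at most one nat. We make three choices.

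1. Take $t\le n-1$ and $\Phi(u)=(\|u\|^2,0,\dots,0)$. Then $q_2$ is affine in $x$. Also $\max_{t\le n-1}t\Pr[K\ge t]\ge d_{\rm out}-1$.
2. Take $t=r$ and $\Phi=0$. Projecting $Y$ onto the column space of $\mathbf H_1$ realizes $q_1$ in dimension $r$.
3. Take $t=n_*$. Let the real and imaginary parts of $\Phi(u)$ list the $t^2$ real numbers $|u_i|^2$, $\operatorname{Re}u_i\bar u_j$ and $\operatorname{Im}u_i\bar u_j$ for $i<j$. They fit because $t^2\le2(n-t)$, and $\|\Phi(u)\|\le1$. Then $q_1$ is affine in $x$.

These give the three terms in order. ∎

### B. Converse for All Codebooks

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $\rho$,*
$$C_r(\rho)\le\Big(d_{\rm out}+\sqrt{8ar(n+1)}\Big)\log\rho+c\sqrt{\log\rho}\,\log\log\rho .$$
*Consequently,*
$$d_{\rm out}-1\le\underline d_r\le\overline d_r\le d_{\rm out}+\sqrt{8ar(n+1)}.$$

The proof builds side information in three steps. Lemma 1 reveals a coarse version of the input, inside which the input has more dimensions than the channel can resolve. Lemma 2 shows that a short description of the observation then says little about the input. Lemma 3 turns the metric into such a description, given which the metric has no average preference for the true input.

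In the first two lemmas, $X$ is any input with finite support, $s\ge1$ is a fixed integer, and $J=\lfloor\log_2(1/\sigma)\rfloor$. The choice of scales is related to dimension profiles [12].

**Lemma 1 (Choice of scale).** *For each $k$ there is a cube $A_k\ni X$ of level in $\{0,\dots,J\}$, determined by $X$, with the following properties. For a value $Q$ of $A_k$, of level $j$, put $\kappa=\Pr[X\in Q]/\Pr[A_k=Q]\ge1$. Then every cube $Q'$ of level $i\in[j,J]$ satisfies*
$$\Pr[X\in Q'\mid A_k=Q]\le\kappa\,4^{-(k+s)(i-j)}. \tag{4}$$
*Moreover, $\mathbb E\log\kappa\le\log(J+1)$ for each $k$, and*
$$\sum_kp_kH(A_k)\le(d_{\rm out}+s)\log\rho+\log(J+1)+c(1+\mathbb E\|X\|^2). \tag{5}$$

*Proof.* Put $e_j(x)=-\log\Pr[X\in Q_j(x)]$. Let $j_k(x)$ be the largest minimizer of $e_j(x)-(k+s)j\log4$ over $0\le j\le J$, and set $A_k=Q_{j_k(X)}(X)$.

If $Q'$ contains a point at which $A_k=Q$, minimality gives $\Pr[X\in Q']\le\Pr[X\in Q]\,4^{-(k+s)(i-j)}$. This proves (4). The cubes of each level are disjoint, so $\mathbb E\kappa\le J+1$, and Jensen's inequality bounds $\mathbb E\log\kappa$.

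Next, $H(A_k)=\mathbb E\,e_{j_k(X)}(X)+\mathbb E\log\kappa$. Put $j_0=0$. The minimizer $j_k$ is nondecreasing in $k$, and comparison with $j_{k-1}$ gives
$$e_{j_k}-e_{j_{k-1}}\le(k+s)(j_k-j_{k-1})\log4.$$
Since $(k+s)\Pr[K\ge k]\le d_{\rm out}+s$, summation by parts yields
$$\sum_kp_ke_{j_k}=e_0+\sum_k\Pr[K\ge k]\,(e_{j_k}-e_{j_{k-1}})\le e_0+(d_{\rm out}+s)J\log4 .$$
Here $J\log4\le\log\rho$. Finally, $\mathbb Ee_0=H(Q_0(X))\le c(1+\mathbb E\|X\|^2)$, by comparison with the distribution proportional to $e^{-\|w\|^2}$ on the corners $w\in\mathbb Z^{2n}$. ∎

For a cube $Q$ with corner $x_Q$ and side $\delta$, let $\nu_{k,Q}$ be the law of $(\mathbf H,\mathbf Hx_Q+\delta N')$ given $K=k$. Here $N'$ is independent of $\mathbf H$ and has density proportional to $(1+\|w\|^2)^{-k-a}$. When Assumption 2 is not in force, take $a=2$ in this definition.

The next proof adapts the energy method for projections [13] to several posterior samples. A similar difficulty in summarizing random linear measurements underlies memory lower bounds for regression [14].

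**Lemma 2 (Short descriptions).** *Suppose Assumption 1 holds, and condition on $K=k$ and $A_k=Q$. For every function $U$ of $O$ with at most $S$ values,*
$$I(X;U)\le\frac{\log S}{s+1}+c(1+\log\kappa). \tag{6}$$
*In addition,*
$$D(P_O\|\nu_{k,Q})\le c(1+\log\kappa). \tag{7}$$

*Proof.* Replace $X$ by $(X-x_Q)/\delta$ and $Y$ by $(Y-\mathbf Hx_Q)/\delta$. The input law $P$ is now supported in the unit cube, and the noise level is $\tau=\sigma/\delta\le1$. By (4), a dyadic cube of side $t\in[\tau,1]$ has mass at most $\kappa t^{2(k+s)}$.

Let $\mathcal A$ be a complex affine subspace of dimension at most $s-1$. Within the unit cube, its $t$-neighborhood meets at most $ct^{-2(s-1)}$ such cubes, and so has mass at most $c\kappa t^{2k+2}$. Summing over dyadic $t\in[\tau,1]$,
$$\mathbb E\max\{\tau,\operatorname{dist}(X,\mathcal A)\}^{-(2k+1)}\le1+\sum_t(2/t)^{2k+1}c\kappa t^{2k+2}\le c\kappa .$$
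For $\mathbf x=(x_0,\dots,x_s)$, let $\delta_i$ be the distance from $x_i$ to the complex affine span of $x_0,\dots,x_{i-1}$. Put $\Delta(\mathbf x)=\prod_{i=1}^s\max\{\tau,\delta_i\}$. Integrating out $x_s,\dots,x_1$ in turn gives
$$\mathbb E_{P^{\otimes(s+1)}}\Delta^{-(2k+1)}\le(c\kappa)^s. \tag{8}$$

Let $\varphi$ be the density of $\tau N$, and define
$$\Gamma(\mathbf x)=\mathbb E_{\mathbf H}\int\prod_{i=0}^s\varphi(y-\mathbf Hx_i)\,dy=\int\varphi(w)\,\mathbb E_{\mathbf H}\prod_{i=1}^s\varphi\big(w-\mathbf H(x_i-x_0)\big)\,dw .$$
Given $\mathbf H(x_j-x_0)$ for $j<i$, the vector $\mathbf H(x_i-x_0)$ is Gaussian with covariance $\delta_i^2I_k$. The conditional mean of the $i$th factor is therefore at most $\min\{c\tau^{-2k},(\pi\delta_i^2)^{-k}\}$. Hence
$$\Gamma(\mathbf x)\le c\,\Delta(\mathbf x)^{-2k}. \tag{9}$$

Now draw $\mathbf X=(X_0,\dots,X_s)$ with conditionally independent components from the posterior of $X$ given $O$. Put
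$$\Theta=D(P_{\mathbf X}\|P^{\otimes(s+1)}),\qquad h_0=h(Y\mid\mathbf H).$$
Both are finite, and $h_0\le c$ because $\mathbb E\|Y\|^2\le c$. With respect to the product of $P_{\mathbf H}$ and Lebesgue measure, the density of $O$ given $\mathbf X=\mathbf x$ is
$$\frac{P^{\otimes(s+1)}(\mathbf x)}{P_{\mathbf X}(\mathbf x)}\cdot\frac{\prod_{i=0}^s\varphi(y-\mathbf Hx_i)}{p(y\mid\mathbf H)^s}.$$
Its relative entropy with respect to the probability density $\prod_i\varphi(y-\mathbf Hx_i)/\Gamma(\mathbf x)$ is nonnegative. Averaging this inequality and using (9),
$$\Theta-sh_0\le\mathbb E\log\Gamma(\mathbf X)\le c+2k\,\mathbb E\log\frac1{\Delta(\mathbf X)} .$$
By Lemma 5 and (8), $(2k+1)\,\mathbb E\log(1/\Delta(\mathbf X))\le\Theta+s\log(c\kappa)$. Therefore
$$\frac{\Theta}{2k+1}-sh_0\le c(1+\log\kappa).$$
Since $\Theta\ge0$ and $h_0\le c$, each of $\Theta$ and $-h_0$ is at most $c(1+\log\kappa)$.

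Every pair $(X_i,U)$ has the law of $(X,U)$, and $H(\mathbf X)=(s+1)H(X)-\Theta$. Thus
$$\log S\ge H(\mathbf X)-H(\mathbf X\mid U)\ge(s+1)I(X;U)-\Theta,$$
which proves (6). For (7), the relative entropy is at most $-h_0+c+(k+a)\,\mathbb E\log(1+\|Y\|^2)\le-h_0+c$. ∎

Rounding $(g,f)$ would give a short description, but rounding can change the decoder's decisions. We instead use rare large noise values to cancel the mean rounding error exactly.

Let $\mathcal F$ be the real span of the constant $1$ and the real and imaginary parts of the entries of $f^*f$ and $f^*g$, viewed as functions of $o$. Its dimension is at most $(n+1)^2$, and it contains every difference $q(x',\cdot)-q(x,\cdot)$. Put
$$b=2ar(n+1),\qquad T=e^{\sqrt{\log\rho}} .$$

**Lemma 3 (Labels with equal means).** *Suppose Assumption 2 holds. Fix $(g,f)$, $k$, and a cube $Q$ of side $\delta\in[\sigma,1]$. Let $W_x$ be the law of $O$ given $X=x$ and $K=k$. There are disjoint sets $\Omega_z$ of observations, indexed by a finite set $\mathcal Z$, and nonnegative measures $\pi_{x,z}$ for $x\in Q$, such that:*

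1. *$\log(|\mathcal Z|+1)\le b\log\rho+c\sqrt{\log\rho}$, and the complement of $\bigcup_z\Omega_z$ has $\nu_{k,Q}$-measure at most $c/T$.*
2. *$\pi_{x,z}\ge(1-1/T)\,W_x|_{\Omega_z}$ and $\sum_z\pi_{x,z}\le W_x$.*
3. *Let $\bar\pi_{x,z}$ be the normalization of $\pi_{x,z}$ when the latter is nonzero. The mean of each $v\in\mathcal F$ under $\bar\pi_{x,z}$ does not depend on $x$. Its fourth central moment is finite and at most $\Lambda$ times its squared variance, where $\Lambda<\infty$ does not depend on $v$, $x$ or $z$.*

*Proof.* Let $\Omega=\{o:\|\mathbf H\|\le T,\ \|g(o)\|+\|f(o)\|\le R\}$, with $R$ so large that $\nu_{k,Q}(\Omega^{\rm c})\le c/T$. Let $\nu$ be the restriction of $\nu_{k,Q}$ to $\Omega$.

For $x\in Q$ and $\|\mathbf H\|\le T$,
$$\sigma^2+\|y-\mathbf Hx\|^2\le cT^2(\delta^2+\|y-\mathbf Hx_Q\|^2).$$
Given $\mathbf H$, the density of $W_x$ is at least $c_0\sigma^{2a}(\sigma^2+\|y-\mathbf Hx\|^2)^{-k-a}$. That of $\nu_{k,Q}$ is at most $c(\delta^2+\|y-\mathbf Hx_Q\|^2)^{-k-a}$. Hence
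$$T^{-1}W_x\ge\varepsilon\nu\quad\text{for all }x\in Q,\qquad \varepsilon=c^{-1}\rho^{-a}T^{-2(k+a)-1}\le1. \tag{10}$$

Apply Lemma 6 to the image of $\mathcal F$ in $L^1(\nu)$. It provides a basis, represented by $v_1,\dots,v_p\in\mathcal F$ with $p\le(n+1)^2$, and functions $\chi_i$ such that
$$\int|v_i|\,d\nu=1,\qquad|\chi_i|\le1,\qquad\int\chi_iv_j\,d\nu=\mathbb I\{i=j\}.$$
Put $\eta=\varepsilon/(4(n+1)^2)$. For $z\in\mathbb Z^p$, define
$$\Omega_z=\{o\in\Omega:\ |v_i(o)|\le T\text{ and }\lfloor v_i(o)/\eta\rfloor=z_i\text{ for all }i\},$$
and let $\mathcal Z$ index the nonempty sets. Markov's inequality gives the measure bound in part 1.

Each $v_i$ is a polynomial of degree at most two in the $2r(n+1)$ real coordinates of $(g(o),f(o))$. The index $z$ is determined by the signs of the polynomials $v_i-j\eta$, where $j$ ranges over the integers with $|j|\le T/\eta+1$. Lemma 7 gives $|\mathcal Z|\le(cT/\eta)^{2r(n+1)}$, which completes part 1. This is the only place where the dimension $r$ is used.

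For fixed $x$ and $z$, put
$$\omega=(1-T^{-1})W_x(\Omega_z),\qquad\xi_i=(1-T^{-1})\int_{\Omega_z}(v_i-\eta z_i)\,dW_x\in[0,\eta\omega],$$
and define
$$\pi_{x,z}=(1-T^{-1})\,W_x|_{\Omega_z}+\Big(\frac{\varepsilon\omega}2-\sum_i\xi_i\chi_i\Big)\nu . \tag{11}$$
The density multiplying $\nu$ lies in $[\varepsilon\omega/4,\,3\varepsilon\omega/4]$. The numbers $\omega$ sum over $z$ to at most one, so (10) gives part 2.

By the choice of the $\chi_i$,
$$\int v_i\,d\pi_{x,z}=\omega\Big(\eta z_i+\frac\varepsilon2\int v_i\,d\nu\Big).$$
The measure $\pi_{x,z}$ is absolutely continuous with respect to $\nu$. Consequently, for every $v\in\mathcal F$, the integral $\int v\,d\pi_{x,z}$ is $\omega$ times a number independent of $x$. This includes $v=1$, so $\omega$ cancels upon normalization, and the means agree.

Finally, $\pi_{x,z}$ has mass at most $2\omega$, so $\bar\pi_{x,z}\ge\varepsilon\nu/8$. The space $\mathcal F$ is finite-dimensional, and its members are bounded on $\Omega$. Hence $\|v\|_{L^\infty(\nu)}^2\le\Lambda_0\int v^2d\nu$ on $\mathcal F$ for some $\Lambda_0<\infty$, and
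$$\int v^4\,d\bar\pi_{x,z}\le\frac{8\Lambda_0}{\varepsilon}\Big(\int v^2\,d\bar\pi_{x,z}\Big)^2 .$$
Apply this to $v$ minus its mean, which again belongs to $\mathcal F$. ∎

*Proof of Theorem 1.* Fix $(g,f)$ and take $s=\lfloor\sqrt b\rfloor$, so that $s+b/(s+1)\le2\sqrt b$.

*Step 1: side information for one block.* Let $X$ have finite support. We define $Z=(K,A_K,Z')$. Call a cube *near* if it meets $\{\|x\|\le T\}$. Given $K=k$, $A_k=Q$ and $X=x$, generate $(O,Z')$ as follows.

- If $Q$ is near, let $\Pr[O\in\cdot\,,\,Z'=z]=\pi_{x,z}$ for $z\in\mathcal Z$. On the remaining mass $W_x-\sum_z\pi_{x,z}$, set $Z'=O$.
- If $Q$ is not near, draw $O$ from $W_x$ and set $Z'=O$.

In both cases $O$ has law $W_x$, so the channel is unchanged.

*Step 2: the information in $Z$.* Condition on $(k,Q)$. The variable $\hat X=Q_J(X)$ has at most $\rho^n$ values. Its cubes have side less than $2\sigma$, so the argument for (3) gives $I(X;O\mid\hat X)\le c$. In particular, $I(X;O)\le n\log\rho+c$. The cubes that are not near have total probability at most $\mathbb E\|X\|^2/T^2$, so they contribute at most $c\,\mathbb E\|X\|^2$ to $I(X;Z'\mid K,A_K)$.

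Suppose $Q$ is near. Let $U$ be the index of the set $\Omega_z$ containing $O$, with $U=\star$ if there is none. Introduce a flag $F$ equal to $0$ on the first term of (11), to $1$ on the second term, and to $2$ on the remaining mass. Thus $Z'=U$ when $F=0$. By (7), Lemma 3(1) and Lemma 5,
$$\Pr[F\ne0]\le\frac1T+\Pr[U=\star]\le\frac{c(1+\log\kappa)}{\sqrt{\log\rho}} .$$
We have $I(X;Z')\le\log3+\sum_i\Pr[F=i]\,I(X;Z'\mid F=i)$. The three terms of the sum are respectively at most
$$I(X;U)+\log3,\qquad\Pr[F=1]\log|\mathcal Z|,\qquad\Pr[F=2]\,n\log\rho+I(X;O\mid\hat X)+\log3 .$$
Here we used that conditioning on $F$ increases a mutual information by at most $\log3$. With (6) and Lemma 3(1), it follows that
$$I(X;Z')\le\frac b{s+1}\log\rho+c(1+\log\kappa)\sqrt{\log\rho}.$$

Now remove the conditioning. Since $K$ is independent of $X$, we have $I(X;Z)=\sum_kp_kH(A_k)+I(X;Z'\mid K,A_K)$. Lemma 1 gives
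$$I(X;Z)\le2\sqrt b\log\rho+d_{\rm out}\log\rho+c\sqrt{\log\rho}\,\log\log\rho+c\,\mathbb E\|X\|^2. \tag{12}$$
Let $R^*$ be the right-hand side with $\mathbb E\|X\|^2$ replaced by $n$.

*Step 3: the error probability.* Take any code and a uniform message $\mathsf m$. For each $l$, construct $Z_l$ from the law of $X_l=x_l(\mathsf m)$. Generate the pairs $(O_l,Z_l)$ independently given $\mathsf m$. Then $I(\mathsf m;Z^L)\le\sum_lI(X_l;Z_l)\le LR^*$.

Draw $\mathsf m'$ from the posterior of $\mathsf m$ given $Z^L$, conditionally independently of $(\mathsf m,O^L)$. Fano's inequality gives
$$\Pr[\mathsf m'\ne\mathsf m]\ge1-\frac{LR^*+\log2}{\log M}.$$
Condition on $Z^L$ and on $\{\mathsf m,\mathsf m'\}=\{m_1,m_2\}$ with $m_1\ne m_2$. Each of the two messages was sent with probability $1/2$. Given that $m_i$ was sent, the observations are independent. Each is either disclosed by $Z_l$ or has law $\bar\pi_{x_l(m_i),z}$, with the same $(k,Q,z)$ for $i=1,2$. By Lemma 3(3), the sum
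$$\Xi=\sum_l\big[q(x_l(m_2),O_l)-q(x_l(m_1),O_l)\big]$$
has the same mean under both hypotheses. Name the messages so that this mean is nonpositive.

There are finitely many pairs $(k,Q)$ with $Q$ near and of level at most $J$. Let $\Lambda^*$ be the largest of $3$ and their constants $\Lambda$. It depends on $(g,f)$ and $\rho$, but not on the code or on $L$. By Lemma 8, $\Xi\le0$ with probability at least $1/(4\Lambda^*)$ when $m_1$ is sent. On that event, rule (2) errs with probability at least $1/2$. Altogether,
$$\Pr[\hat m\ne\mathsf m]\ge\frac1{16\Lambda^*}\Big(1-\frac{LR^*+\log2}{\log M}\Big).$$
No rate above $R^*$ is therefore achievable. Since $R^*$ does not depend on $(g,f)$, and $2\sqrt b=\sqrt{8ar(n+1)}$, the upper bound follows. The lower bound is Proposition 1. ∎

*Remark 2.* Step 3 is a continuous-alphabet form of the genie argument in [9], and equality of means is a special case of the admissibility condition used there. The new part is the construction of side information that has equal means and also satisfies (12).

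### C. Case Study

#### 1) Uniformly distributed rank

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with fixed $a$, and $K$ is uniform on $\{1,\dots,k_0\}$, where $k_0\le n$.*

1. *If $k_0\le n_*$, then $\underline d_1=\overline d_1=d_{\rm erg}$.*
2. *Along any sequence of parameters with $k_0^2/(rn)\to\infty$, both $\underline d_r/d_{\rm erg}$ and $\overline d_r/d_{\rm erg}$ tend to $1/2$.*
3. *If $k_0=n$ and $\overline d_r\ge(\frac12+\epsilon)d_{\rm erg}$ for some $\epsilon\ge2/(n+1)$, then $r\ge\epsilon^2(n+1)/(128a)$.*

*Proof.* Here $d_{\rm erg}=(k_0+1)/2$ and $k\Pr[K\ge k]=k(k_0+1-k)/k_0$. Thus $k_0/4\le d_{\rm out}\le(k_0+3)/4$. Part 1 follows from Proposition 1 and (3), and part 2 from Theorem 1. In part 3, Theorem 1 requires
$$\sqrt{8ar(n+1)}\ge\frac{\epsilon(n+1)}2-\frac12\ge\frac{\epsilon(n+1)}4 .\qquad∎$$

*Remark 3.* Taking $k_0=n_*$ gives $\underline d_1-d_{\rm out}\ge(n_*-1)/4$. Taking $k_0=r$ gives $\underline d_r-d_{\rm out}\ge(r-1)/4$. For fixed $a$, the additive term in Theorem 1 thus has the best possible order when $r$ is bounded and when $r$ is proportional to $n$. The constant is not optimized. For $a=2$ and $k_0=n$, the theorem improves on (3) once $n$ exceeds about $256r$.

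#### 2) Least favorable rank distribution

**Corollary 2.** *Under Assumptions 1 and 2, every law of $K$ satisfies $d_{\rm erg}/\underline d_r\le1+2\log(n/r)$. For every $r\le n$, some law of $K$ satisfies*
$$\frac{d_{\rm erg}}{\overline d_r}\ge\frac{1+\log(n/r)}{20\sqrt a}.$$

*Proof.* Proposition 1 gives $\underline d_r\ge1$, and hence $d_{\rm out}\le2\underline d_r$. The first claim follows from
$$d_{\rm erg}=\mathbb E\min(K,r)+\sum_{k>r}\Pr[K\ge k]\le\underline d_r+d_{\rm out}\log(n/r).$$
For the second, let $k_0=\lceil\sqrt{rn}\rceil$ and $\Pr[K\ge k]=\min\{1,k_0/k\}$ for $k\le n$. Then $d_{\rm out}=k_0$, and Theorem 1 gives $\overline d_r\le5\sqrt a\,k_0$. Since $(n+1)/(k_0+1)\ge\frac12\sqrt{n/r}$,
$$d_{\rm erg}\ge k_0\Big(1+\log\frac{n+1}{k_0+1}\Big)\ge\frac{k_0}4\big(1+\log(n/r)\big).\qquad∎$$

## IV. Restricted Receivers and Codebooks

This section does not use Assumption 2, so it covers Gaussian noise.

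### A. Finite-Precision Processing and Scaling

**Proposition 2.** *Suppose Assumption 1 holds and $(g(o),f(o))$ takes at most $\rho^{b}$ values, where $b\ge1$ is any fixed number. Every rate achievable by a decoder that sees only the pairs $(g(O_l),f(O_l))$ is at most*
$$(d_{\rm out}+2\sqrt b)\log\rho+c\log\log\rho .$$

*Proof.* Put $U=(g(O),f(O))$ and $s=\lfloor\sqrt b\rfloor$. By (5) and (6),
$$I(X;U)\le I(X;K,A_K,U)\le\Big(d_{\rm out}+s+\frac b{s+1}\Big)\log\rho+c\log\log\rho+c\,\mathbb E\|X\|^2 .$$
Sum over the blocks and apply Fano's inequality. ∎

If each real entry of $g$ and $f$ is stored in at most $\beta\log_2\rho$ bits, with $\beta\ge1$, then we may take $b=2\beta r(n+1)$. The upper bound of Theorem 1 then holds with $\beta$ in place of $a$.

### B. White Gaussian Codebooks

**Proposition 3.** *Under Assumption 1, with $X\sim\mathcal{CN}(0,I_n)$, the supremum of the GMI over rules of dimension $r$ is $\mathbb E\min(K,r)\log\rho+O(1)$.*

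*Proof.* See Appendix B. ∎

For $K$ uniform on $\{1,\dots,n\}$, the results compare as follows. The last column assumes Assumptions 1 and 2 with fixed $a$, and the limit $n\to\infty$ is taken after $\rho\to\infty$.

| Dimension | GMI pre-log, white Gaussian codebook | Best pre-log, all codebooks |
|---|---|---|
| $r=1$ | $1$ | $n/4+O(\sqrt n)$ |
| $r=o(n)$ | $(1-o(1))\,r$ | $(1+o(1))\,n/4$ |
| $r=n$ | $(n+1)/2$ | $(n+1)/2$ |

## V. Conclusion and Further Work

On the random-rank channel with power-law noise of fixed index, the best pre-log of a Vec-GNNDR of dimension $r$ equals the outage throughput up to $O(\sqrt{rn})$. A suitable codebook comes within one of that throughput using a single processed output per block. When the ergodic and outage pre-logs differ by order $n$, closing a fixed fraction of the gap requires $r=\Omega(n)$, whatever the codebook.

Two questions remain. For exactly Gaussian noise and unlimited precision, the domination (10) fails, and we do not know whether a bound like Theorem 1 holds. Also, the largest possible excess over $d_{\rm out}$ is shown here to be at least of order $r+\sqrt n$ and at most of order $\sqrt{rn}$. These orders differ when $1\ll r\ll n$.

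## Appendix A: Auxiliary Lemmas

**Lemma 4 (GMI; see [7]).** *Let $X'$ be an independent copy of $X$, and put $\imath(x,o)=-q(x,o)-\log\mathbb Ee^{-q(X',o)}$. Suppose the negative part of $\imath(X,O)$ is integrable. Then $\mathbb E\,\imath(X,O)\le I(X;O)$. If $\|X\|^2\le n$ almost surely, every rate below $\mathbb E\,\imath(X,O)$ is achievable with the metric $q$.*

We call $\mathbb E\,\imath(X,O)$ the GMI, since its usual scale parameter can be absorbed into $q$.

**Lemma 5 (Donsker–Varadhan inequality).** *For probability measures $P,P'$ and bounded $\xi$, we have $\mathbb E_P\xi\le D(P\|P')+\log\mathbb E_{P'}e^\xi$. In particular, if $P'(E)\le\alpha<1$, then*
$$P(E)\log(1/\alpha)\le D(P\|P')+\log2.$$

**Lemma 6 (Auerbach basis [15, Prop. 1.c.3]).** *Let $\nu$ be a finite measure. Every finite-dimensional subspace of real $L^1(\nu)$ has a basis of unit vectors $v_i$ for which there are functions $|\chi_i|\le1$ with $\int\chi_iv_j\,d\nu=\mathbb I\{i=j\}$.*

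Auerbach's lemma gives coordinate functionals of norm one. The Hahn–Banach theorem extends them to $L^1(\nu)$, whose dual is $L^\infty(\nu)$.

**Lemma 7 (Sign patterns [16], [17]).** *A list of $N_0\ge\ell$ real polynomials of degree at most two in $\ell$ real variables takes at most $(16eN_0/\ell)^\ell$ sign patterns in $\{-,0,+\}^{N_0}$.*

**Lemma 8 (Fourth moment method; cf. [18]).** *Let $\Xi$ be a finite sum of independent real variables, each with a finite fourth central moment that is at most $\Lambda\ge3$ times its squared variance. Then $\Pr[\Xi\le\mathbb E\Xi]\ge1/(4\Lambda)$.*

*Proof.* Put $V=\Xi-\mathbb E\Xi$, and assume $\mathbb EV^2>0$, the other case being immediate. Expansion gives $\mathbb EV^4\le\Lambda(\mathbb EV^2)^2$. Hölder's inequality then gives $(\mathbb E|V|)^2\ge(\mathbb EV^2)^3/\mathbb EV^4\ge\mathbb EV^2/\Lambda$. The negative part of $V$ has mean $\mathbb E|V|/2$. By Cauchy–Schwarz, $(\mathbb E|V|)^2/4\le\mathbb EV^2\,\Pr[V\le0]$. ∎

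## Appendix B: Proof of Proposition 3

For the lower bound, let $\mathbf H'$ and $Y'$ consist of the first $\min(K,r)$ rows of $\mathbf H$ and $Y$, and use the metric $\rho\|Y'-\mathbf H'x\|^2$. The calculation for $q_1$ in Proposition 1 gives a GMI of at least $\mathbb E\min(K,r)\log\rho-c$.

For the upper bound, condition on $K=k$. If $k\le r$, apply (3) and Lemma 4. Suppose $k>r$. Let $\mu$ and $\Sigma$ be the posterior mean and covariance of $X$. The posterior has a density, so $\Sigma$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put $\psi(\lambda)=\lambda-1-\log\lambda$ for $\lambda<1$, and $\psi(\lambda)=0$ otherwise. By [1, Thm. 1], the supremum of the GMI per block in dimension $n$ is $\mathbb E[\sum_{i\le n}\psi(\lambda_i)+\|\mu\|^2]$. Hence (3) gives
$$\mathbb E\Big[\sum_{i\le n}\psi(\lambda_i)+\|\mu\|^2\Big]\le k\log\rho+c. \tag{13}$$

In dimension $r$, let $f$ have singular values $\beta_i$ and right singular vectors $w_i$. After a unitary change of the output coordinates,
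$$\mathbb E[\imath\mid O]=\sum_{i\le r}\Big[\log(1+\beta_i^2)-\beta_i^2w_i^*\Sigma w_i+\frac{|g_i|^2}{1+\beta_i^2}-|g_i-\beta_iw_i^*\mu|^2\Big].$$
As in [1], maximizing over $g_i$ and $\beta_i$ bounds this by $\sum_{i\le r}\psi(w_i^*\Sigma w_i)+\|\mu\|^2$. Since $\psi$ is convex and nonincreasing, Jensen's inequality and eigenvalue interlacing bound it further by $\sum_{i\le r}\psi(\lambda_i)+\|\mu\|^2$. By (13), the conditional GMI is at most
$$k\log\rho+c-(k-r)\,\mathbb E\psi(\lambda_k).$$
The Courant–Fischer theorem, applied to the range of $\mathbf H^*$, gives $\lambda_k\le\operatorname{Tr}(\mathbf H\Sigma\mathbf H^*)/\lambda_{\min}(\mathbf H\mathbf H^*)$. The numerator has mean at most $\mathbb E\|\mathbf HX-Y\|^2\le c/\rho$. Using $\psi(\lambda)\ge-1-\log\lambda$ and Jensen's inequality, we obtain $\mathbb E\psi(\lambda_k)\ge\log\rho-c$. The conditional GMI is thus at most $r\log\rho+c$, and averaging over $K$ finishes the proof. ∎
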